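# ON MINIMAX PROBLEMS WITHOUT A CONTINUOUS QUASI-CONCAVE-CONVEX REGULARIZATION

Claude

*Autonomous unpublished manuscript*

A smooth quasi-concave-convex game on an ellipsoid in Hilbert space is constructed, for which every separately continuous quasi-concave-convex payoff within a fixed uniform distance has a prescribed infinite-dimensional set among its saddle points. Hence neither Tihonov's term nor any other uniformly small continuous perturbation makes the solution unique while preserving quasi-concave-convexity.

On closed bounded convex sets in Hilbert spaces, uniqueness can always be achieved within the semi-continuous and within the uniformly continuous quasi-concave-convex payoffs. In the second class it is generic.

**1. Introduction.** Throughout, $X$ and $Y$ are nonempty closed bounded convex subsets of nonzero real Hilbert spaces $\mathscr X$ and $\mathscr Y$, unless stated otherwise. A function $f:X\times Y\to\boldsymbol R$ is *quasi-concave-convex* if it is quasi-concave in $x$ and quasi-convex in $y$. It is *u.s.c.-l.s.c.* if it is upper semi-continuous in $x$ and lower semi-continuous in $y$. The solutions of the problem $(X,Y,f)$ are the pairs $(\hat x,\hat y)$ with

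$$f(x,\hat y)\le f(\hat x,\hat y)\le f(\hat x,y)\qquad(x\in X,\ y\in Y).$$

They form a product set $X_f\times Y_f$. By Sion's theorem [5], an u.s.c.-l.s.c. quasi-concave-convex function on a product of compact convex sets has a saddle point. This applies here in the weak topologies.

DEFINITION 1. A *regularization* of $(X,Y,f)$ is a sequence of quasi-concave-convex functions $p_n$, converging to $f$ uniformly on $X\times Y$, such that each $(X,Y,p_n)$ has exactly one solution.

Hartung [1] solves the two-stage problem $\mathscr M_{g/f}=(X_f,Y_f,g)$ through the payoffs $f+r_ng$ with $r_n\to+0$. His general convergence theorems need these payoffs to be only quasi-concave-convex. His Theorem 4 shows that $g=\|y\|^2-\|x\|^2$ yields a regularization, with solutions tending to the one of minimum norm, but there $f$ is assumed to be concave-convex. Since sums do not preserve quasi-convexity, one would expect the general case to need a better choice of $g$, or a perturbation that is not additive.

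For a single player such a perturbation always exists. Let a continuous quasi-convex $f$ have minimum $0$ at $\hat y$, and let $f\le\varepsilon$ within distance $\delta$ of $\hat y$. Then

$$(f-\varepsilon)^++\varepsilon\min\{1,\|y-\hat y\|/\delta\}$$

is continuous, quasi-convex, within $\varepsilon$ of $f$, and minimal only at $\hat y$.

For two players the situation is different. In §§2 and 3 we construct a $C^\infty$ payoff that has no separately continuous regularization. The strategy set is an ellipsoid $E$, and the saddle points that cannot be removed include all of $\rho E\times\rho E$, for any prescribed $\rho<1$. The same example works on a larger set with interior points. In §4 we show that the obstruction lies strictly between semi-continuity and uniform continuity: regularizations exist within both of these classes.

The closest earlier results besides [1] concern generic uniqueness. Kenderov and Ribarska [2] proved, for a large class of compact strategy spaces, that most zero-sum games have a unique solution in the sense of Baire category; see also Tan, Yu and Yuan [6]. In [2] the perturbations need not preserve any convexity. In §5 we prove generic uniqueness for uniformly continuous quasi-concave-convex payoffs and disprove it for bounded continuous ones. We know of no earlier statement of either fact.

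The following observation is used twice:

$$\begin{gathered}\text{if }P,N\ge0,\ PN=0,\text{ and }P,\,-N\text{ are quasi-concave-convex,}\\ \text{then }P-N\text{ is quasi-concave-convex.}\end{gathered}\tag{1}$$

Indeed, $\{P-N>c\}$ equals $\{P>c\}$ for $c\ge0$ and $\{-N>c\}$ for $c<0$. So it is convex in $x$, and its complement is convex in $y$.

**2. A smooth payoff function on an ellipsoid.** Let $\mathscr H=\ell^2$, with coordinates $x^0,x^1,\dots$. Take positive numbers $\lambda_1,\lambda_2,\dots$ such that

$$0=\liminf\lambda_i<\limsup\lambda_i<\infty,\tag{2}$$

and put

$$(x|y):=\sum_{i\ge1}x^iy^i/\lambda_i^2,\qquad \|x\|_E:=(x|x)^{1/2},$$

$$V:=\{x\mid x^0=0,\ \|x\|_E<\infty\},\qquad E:=\{x\in V\mid \|x\|_E\le1\}.$$

Let $b_i$ be $\lambda_i$ times the $i$-th unit vector. The $b_i$ form an orthonormal basis of $V$ for $(\cdot|\cdot)$. Topological notions always refer to the norm of $\mathscr H$.

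Let $K$ be the closed ball of radius $1$ about $(2,0,0,\dots)$, and

$$Z:=\operatorname{conv}(E\cup K).$$

The sets $E$ and $Z$ are convex and weakly compact, and $Z$ has interior points.

Fix $0<\rho<1$ and $0<\lambda<\limsup\lambda_i$, and put

$$\gamma:=\sqrt{1-\rho^2},\qquad\eta:=\gamma^2/8.$$

Let $D$ be the set of finite rational combinations of the $b_i$ that lie in $\rho E$. It is dense in $\rho E$. Let the sequence $(d_k,z_k)$ contain every element of $D\times D$ infinitely often.

By (2) we can choose indices $m_1<n_1<m_2<n_2<\cdots$ such that $\lambda_{m_k}\ge\lambda$, $\lambda_{n_k}\le1/k$, and $m_k$ exceeds every index in the supports of $d_j,z_j$ for $j\le k$. Define

$$u_k:=d_k+\sqrt{1-\|d_k\|_E^2}\;b_{m_k},\qquad v_k^\pm:=z_k\pm\sqrt{1-\|z_k\|_E^2}\;b_{n_k}.$$

Then

$$z_k=\tfrac12(v_k^++v_k^-),\qquad\|v_k^\pm-z_k\|\le1/k.\tag{3}$$

Let $W$ be the set of all $u_k,v_k^+,v_k^-$. These are unit vectors of $V$. Comparing two of them at the largest index occurring in either, we get

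$$\|w-w'\|_E\ge\gamma\qquad(w,w'\in W,\ w\ne w').\tag{4}$$

Each $w\in W$ has finite support, so $(\cdot|w)$ is a continuous linear functional on $\mathscr H$. Put $R:=2+8/(\lambda\gamma)$. Since $x^0\ge1$ on $K$, there is a number $M_w$ such that

$$\ell_w(x):=(x|w)-M_wx^0\le-R\qquad(x\in K).$$

Consider the caps $C_w:=\{x\in Z\mid\ell_w(x)>1-\eta\}$.

LEMMA 1. *The caps $C_w$ are pairwise disjoint and do not meet $\rho E$. On $C_{u_k}$ we have $x^{m_k}>\lambda\gamma/8$.*

*Proof.* For $x\in Z$ fix a representation $x=(1-t)e+t\kappa$ with $e\in E$, $\kappa\in K$, $0\le t\le1$. If $x\in C_w$, then

$$(1-t)(e|w)-tR>1-\eta>0.$$

Hence $t<1/R$ and $(e|w)>1-\eta$, which gives $\|e-w\|_E<\sqrt{2\eta}=\gamma/2$. By (4) this holds for at most one $w$.

For $w=u_k$ it implies $e^{m_k}>\lambda\gamma/2$. As $t<1/2$ and $t<\lambda\gamma/8$, we obtain

$$x^{m_k}>(1-t)\lambda\gamma/2-t>\lambda\gamma/8.$$

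Finally, $\ell_w\le\rho\le1-\eta$ on $\rho E$. ∎

Let $\sigma$ be a nondecreasing $C^\infty$ function that equals $0$ on $(-\infty,1-\eta]$ and $1$ on $[1,\infty)$, and put $\varphi_w:=\sigma\circ\ell_w$. For positive numbers $c_k$ define

$$h(x,y):=\sum_{k\ge1}c_k\,\sigma\Big(\frac{8x^{m_k}}{\lambda\gamma}\Big)\,\varphi_{u_k}(x)\,\big(\varphi_{v_k^+}(y)+\varphi_{v_k^-}(y)\big),$$

$$f(x,y):=h(x,y)-h(y,x).\tag{5}$$

LEMMA 2. *The function $f$ is $C^\infty$ on $\mathscr H\times\mathscr H$. On $Z\times Z$ it is quasi-concave-convex and satisfies $|f|\le\sup c_k$. It vanishes on $\rho E\times Z$, and*

$$f(x,v_k^\pm)=c_k\varphi_{u_k}(x)\qquad(x\in Z).\tag{6}$$

*Proof.* On any ball of radius $\lambda\gamma/32$ we have $x^{m_k}\le\lambda\gamma/16$ for all large $k$, so the factor $\sigma(8x^{m_k}/\lambda\gamma)$ vanishes there. The sum is therefore locally finite, and $f$ is $C^\infty$.

On $Z\times Z$ this factor can be omitted, by Lemma 1. For fixed $y\in Z$, at most one of the numbers $\varphi_{v_k^\pm}(y)$ is nonzero. Thus $h(\cdot,y)$ is a nondecreasing function of a single linear functional, and so it is quasi-concave. For the same reason, $h(x,\cdot)$ is the supremum of the quasi-convex functions $c_k\varphi_{u_k}(x)\varphi_{v_k^\pm}(\cdot)$.

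If $h(x,y)>0$, then $x$ lies in some $C_{u_k}$. If $h(y,x)>0$, then $x$ lies in some $C_{v_j^\pm}$. These cases exclude each other, so (1) applies. The other assertions follow directly from Lemma 1. ∎

**3. Saddle points that survive continuous perturbations.**

THEOREM 1. *Let $X=Y=E$ or $X=Y=Z$, let $f$ be given by (5), and let $p:X\times Y\to\boldsymbol R$. Assume that*

(i) *$p$ is quasi-concave-convex;*

(ii) *$p$ is continuous in each variable separately;*

(iii) *either $c_k=1$ for all $k$ and $|p-f|<1/2$ everywhere, or $c_k=k$ for all $k$ and $p-f$ is bounded.*

*Then*

$$\rho E\times\rho E\subset X_p\times Y_p.$$

*In particular, for both choices of $c_k$, the problem $(X,Y,f)$ has no regularization by separately continuous functions.*

The proof moves an arbitrary strategy towards a given $d\in D$ without lowering a guaranteed payoff. A step of length $s$ requires a correction of length at most $s$ in a new orthogonal direction. The steps add linearly, whereas the corrections add in squares. This familiar effect is also the reason why Hilbert space has no equivalent rough norm; compare Leach and Whitfield [3].

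*Proof.* Fix $d,z\in D$. In what follows, $k$ runs through the infinitely many indices with $(d_k,z_k)=(d,z)$. Take $c<\sup_{x\in X}p(x,z)$ and put

$$C:=\{x\in X\mid p(x,z)\ge c\}.$$

We shall prove that $d\in C$. First we show that, for a fixed $x\in X$,

$$x\in[x_k,u_k]\text{ with }x_k\in C\text{ for all large }k\quad\Longrightarrow\quad x\in C.\tag{7}$$

Since $x^{m_k}\to0$, Lemma 1 and (6) give $f(x,v_k^\pm)=0$ for large $k$, while $f(u_k,v_k^\pm)=c_k$. By (iii),

$$p(x,v_k^\pm)<p(u_k,v_k^\pm)$$

for large $k$. Quasi-concavity gives

$$p(x,v_k^\pm)\ge\min\{p(x_k,v_k^\pm),\,p(u_k,v_k^\pm)\},$$

so the minimum must be its first entry. Using (3) and quasi-convexity, we get

$$\max_\pm p(x,v_k^\pm)\ge\max_\pm p(x_k,v_k^\pm)\ge p(x_k,z)\ge c.$$

The left side tends to $p(x,z)$ by (3) and (ii). This proves (7).

The set $\{x\in X\mid p(x,z)>c\}$ is nonempty and relatively open. If $X=E$, it contains a point $a$ with $\|a\|_E<1$. If $X=Z$, it contains an interior point $a$ of $Z$. In both cases, $E$ being bounded, there is an $r>0$ with $a+rE\subset C$. Put

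$$s_i:=\frac r{2i},\qquad t_i:=\sum_{j=1}^is_j,\qquad r_i:=\Big(r^2-\sum_{j=1}^is_j^2\Big)^{1/2},$$

with $t_0=0$ and $r_0=r$. Then $t_i\to\infty$, and all $r_i$ are positive. We claim that

$$\frac{a+e+t_id}{1+t_i}\in C\qquad\text{whenever }e\in V,\ \|e\|_E<r_i.\tag{8}$$

This holds for $i=0$. Suppose it holds for $i-1$, let $\|e\|_E<r_i$, and set

$$e_k:=e-s_i\sqrt{1-\|d\|_E^2}\;b_{m_k}.$$

Since $(e|b_{m_k})\to0$,

$$\limsup_k\|e_k\|_E^2\le\|e\|_E^2+s_i^2<r_{i-1}^2.$$

Thus $x_k:=(a+e_k+t_{i-1}d)/(1+t_{i-1})$ belongs to $C$ for large $k$. From $e_k+s_iu_k=e+s_id$ we obtain

$$\frac{a+e+t_id}{1+t_i}=\frac{(1+t_{i-1})x_k+s_iu_k}{1+t_i}\in[x_k,u_k].$$

The left side does not depend on $k$, so (7) completes the induction.

Take $e=0$ in (8) and let $i\to\infty$. As $C$ is closed, $d\in C$. Since $c$ was arbitrary,

$$p(x,z)\le p(d,z)\qquad(x\in X)\tag{9}$$

for all $d,z\in D$. By (ii), this extends first to all $d\in\rho E$ and then to all $z\in\rho E$.

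Finally, $f(x,y)=-f(y,x)$, so the function $(x,y)\mapsto-p(y,x)$ also satisfies (i)–(iii). For this function, (9) says that $p(d,z)\le p(d,y)$ for $d,z\in\rho E$ and $y\in Y$. Hence every such pair $(d,z)$ is a saddle point of $p$. ∎

On $E\times E$ no payoff can have this property with $\rho=1$, since it would be constant and would therefore admit Tihonov's regularization.

For the method of [1] we get the following consequence.

COROLLARY 1. *Let $X,Y,f$ be as in Theorem 1, with $c_k=k$. Let $g$ be bounded and separately continuous, and let $f+rg$ be quasi-concave-convex for some $r>0$. Then $g$ is constant on $\rho E\times\rho E$, and every point of this set solves both $(X,Y,f+rg)$ and $\mathscr M_{g/f}$.*

*Proof.* By Theorem 1 these points are saddle points of both $f$ and $f+rg$. As $f$ is constant on $X_f\times Y_f$, they are saddle points of $g$ on that set. All saddle points of a function have the same value. ∎

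**4. Regularization in three other classes.** We now show that the continuity assumptions in §3 cannot be changed in either direction: $p$ cannot be allowed to be merely u.s.c.-l.s.c., and $f$ cannot be chosen uniformly continuous. The construction starts from a known solution, so it is an existence result and not an algorithm.

THEOREM 2. *Let $f$ be quasi-concave-convex on $X\times Y$, let $(\hat x,\hat y)$ solve $(X,Y,f)$, and let $\varepsilon>0$. Under each of the following conditions there is a quasi-concave-convex $p$ of the indicated kind, with $|p-f|\le3\varepsilon$, whose only saddle point is $(\hat x,\hat y)$.*

(i) *If $f$ is u.s.c.-l.s.c., then $p$ can be taken u.s.c.-l.s.c.*

(ii) *If $f$ is uniformly continuous, then $p$ can be taken Lipschitz continuous.*

(iii) *If $f$ extends to a continuous quasi-concave-convex function on $X'\times Y'$, where $X'\supset X$ and $Y'\supset Y$ are open and convex, then $p$ can be taken continuous.*

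In particular, the solution of minimum norm can be selected, as in [1, Theorem 4]. All three parts rest on one lemma, in which the sets need not be closed or bounded.

LEMMA 3. *Let $0\in X\subset X'$ and $0\in Y\subset Y'$ be convex sets, let $f$ be quasi-concave-convex on $X'\times Y'$, and let $\varepsilon>0$. Let $\alpha:X'\to[0,1]$ and $\beta:Y'\to[0,1]$ be quasi-convex and vanish at $0$. Assume*

$$\begin{aligned}f(x,y)&\le\varepsilon&&\text{if }x\in X,\ \beta(y)<1,\\ f(x,y)&\ge-\varepsilon&&\text{if }y\in Y,\ \alpha(x)<1.\end{aligned}\tag{10}$$

*On $X\times Y$ define*

$$S(x,y):=\sup\big\{\min\{f(a,y)-\varepsilon,\ \varepsilon-\varepsilon\alpha(b)\}\ \big|\ a\in X,\ b\in X',\ x\in[a,b]\big\},$$

$$P(x,y):=\max\{0,\ f(x,y)-\varepsilon,\ S(x,y),\ \varepsilon\beta(y)-\varepsilon\alpha(x)\}.$$

*Define $N$ like $P$, with the players interchanged and $-f$ in place of $f$. Then $p:=P-N$ is quasi-concave-convex, $|p-f|\le2\varepsilon$, and*

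$$p(x,0)\le-\varepsilon\alpha(x),\qquad p(0,y)\ge\varepsilon\beta(y).\tag{11}$$

*Proof.* As a supremum of quasi-convex functions, $P(x,\cdot)$ is quasi-convex. If $\beta(y)<1$, then (10) gives

$$P(x,y)=\varepsilon(\beta(y)-\alpha(x))^+.\tag{12}$$

If $\beta(y)=1$, then for $c\ge0$

$$\{P(\cdot,y)>c\}=X\cap\operatorname{conv}\big(\{a\in X\mid f(a,y)-\varepsilon>c\}\cup\{b\in X'\mid\varepsilon-\varepsilon\alpha(b)>c\}\big).\tag{13}$$

Hence $P$ is quasi-concave-convex, and by symmetry so is $-N$.

Suppose that $P(x,y)>0$ and $N(x,y)>0$. If $\beta(y)<1$, then $\alpha(x)<\beta(y)<1$ by (12), and the analogue of (12) gives $N(x,y)=0$. So $\beta(y)=1$, and likewise $\alpha(x)=1$. By the definitions of $P$ and $N$, there are then $a\in X$, $b\in X'$, $a'\in Y$, $b'\in Y'$ with

$$x\in[a,b],\qquad f(a,y)>\varepsilon,\qquad\alpha(b)<1,$$

$$y\in[a',b'],\qquad f(x,a')<-\varepsilon,\qquad\beta(b')<1.$$

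Now $f(a,b')\le\varepsilon<f(a,y)$, so quasi-convexity forces $f(a,a')>\varepsilon$. Also $f(b,a')\ge-\varepsilon$ by (10). Quasi-concavity then yields $f(x,a')\ge-\varepsilon$, a contradiction. Therefore $PN=0$, and (1) applies.

The differences $P-(f-\varepsilon)^+$ and $N-(-f-\varepsilon)^+$ both lie in $[0,\varepsilon]$, which gives $|p-f|\le2\varepsilon$. By (12) and its analogue, $P(x,0)=N(0,y)=0$, and (11) follows. ∎

For part (iii) we need a second lemma.

LEMMA 4. *Let $f$ be continuous and quasi-concave-convex on $X'\times Y'$, where $X'\subset\mathscr X$ and $Y'\subset\mathscr Y$ are open and convex. If $a_k\in X'$ tends weakly to $a\in X'$, and $y_k\to y$ in $Y'$, then*

$$\limsup f(a_k,y_k)\le f(a,y).$$

*Proof.* It suffices to show that $f(a,y)\ge c$ when $f(a_k,y_k)\ge c$ for all $k$. The open convex set $\{f(a_k,\cdot)<c\}$ misses $y_k$. Hence there is a unit vector $\nu_k$ such that

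$$f(a_k,y')\ge c\quad\text{whenever }y'\in Y',\ \langle y'-y_k,\nu_k\rangle\ge0.$$

We may assume that $\nu_k$ converges weakly, so that $\lim_k\lim_l\langle\nu_k,\nu_l\rangle\ge0$. Given $n$, we can then choose $n$ indices successively such that, for distinct $k,l$ among them,

$$\langle\nu_k,\nu_l\rangle\ge-\frac1{2n},\qquad|\langle a_k-a,a_l-a\rangle|\le\frac1n,\qquad\|y_k-y\|\le\frac1{2n^2}.$$

Summing over these indices, put $a':=n^{-1}\sum a_k$ and $y':=y+n^{-2}\sum\nu_k$. Then $\|a'-a\|^2=O(1/n)$ and $\|y'-y\|\le1/n$. Moreover $\langle y'-y_k,\nu_k\rangle\ge0$ for each chosen $k$. Thus $f(a',y')\ge c$ for large $n$, by quasi-concavity. Now let $n\to\infty$. ∎

*Proof of Theorem 2.* We may assume $\hat x=0$, $\hat y=0$ and $f(0,0)=0$. In each case we choose $\alpha$ and $\beta$ vanishing only at $0$. Then (11) shows that $(0,0)$ is the only saddle point of $p$.

(i) Take $X'=X$ and $Y'=Y$, and let $\alpha$ and $\beta$ equal $1$ away from $0$. Then (10) holds. The function $P(x,\cdot)$ is l.s.c., being a supremum of such functions. Further, $P(\cdot,0)=0$. For $y\ne0$ and $c>0$, (13) gives

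$$\{P(\cdot,y)\ge c\}=\bigcap_{0<c'<c}\operatorname{conv}\big(\{f(\cdot,y)-\varepsilon\ge c'\}\cup\{\varepsilon-\varepsilon\alpha\ge c'\}\big).$$

Each set on the right is the convex hull of two weakly compact convex sets, hence closed. So $P$ is u.s.c.-l.s.c., and by symmetry so is $-N$.

(ii) We first apply a level-set convolution, in the sense of Seeger and Volle [4], in each variable. Being uniformly continuous on a bounded convex set, $f$ satisfies $|f|\le M$ for some $M>0$. Choose $L$ such that $f$ changes by at most $\varepsilon$ when one variable moves by at most $2M/L$. For $x\in\mathscr X$, $y\in\mathscr Y$ and $b\in Y$ put

$$f_1(x,b):=\sup_{a\in X}\min\{f(a,b),\ M-L\|x-a\|\},$$

$$F(x,y):=\inf_{b\in Y}\max\{f_1(x,b),\ L\|y-b\|-M\}.$$

The function $f_1$ is quasi-concave in $x$, as a partial supremum of a function that is jointly quasi-concave in $(x,a)$. It is quasi-convex in $b$, as a supremum of such functions. The dual argument shows that $F$ is quasi-concave-convex.

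From the formulas, $F$ is $L$-Lipschitz in each variable, $|F-f|\le\varepsilon$ on $X\times Y$, and $F(x,0)\le0\le F(0,y)$ everywhere. So Lemma 3 applies to $F$, with all four sets equal to the whole spaces and

$$\alpha(x)=\min\{1,L\|x\|/\varepsilon\},\qquad\beta(y)=\min\{1,L\|y\|/\varepsilon\}.$$

Translating $x,a,b$ by a common vector shows that $S$ is $L$-Lipschitz in $x$, and it is plainly so in $y$. Hence $p$ is Lipschitz, and we restrict it to $X\times Y$.

(iii) By Lemma 4, its dual and weak compactness, there is a $\delta>0$ such that the closed $\delta$-balls about $0$ lie in $X'$ and $Y'$, and (10) holds with

$$\alpha(x)=\min\{1,\|x\|/\delta\},\qquad\beta(y)=\min\{1,\|y\|/\delta\}.$$

By symmetry, it suffices to prove that $Q:=\max\{0,f-\varepsilon,S\}$ is continuous.

Consider the term of $S(x,y)$ given by $x=(1-t)a+tb$. If $t=0$, it is at most $f(x,y)-\varepsilon$. If $t>0$, a nearby point $x'$ has the same representation with $b+(x'-x)/t\in X'$ in place of $b$. Thus $Q$ is l.s.c.

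Next let $(x_k,y_k)\to(x,y)$ and $S(x_k,y_k)>c>0$. Choose representations $x_k=(1-t_k)a_k+t_kb_k$ whose terms exceed $c$; then $\|b_k\|<\delta$. Along a subsequence, $t_k$ converges and $a_k,b_k$ converge weakly. Lemma 4 and the weak lower semi-continuity of $\alpha$ give $S(x,y)\ge c$. Thus $Q$ is u.s.c. ∎

As a consequence, the smooth payoffs of Theorem 1 have no continuous quasi-concave-convex extension to a product of open convex neighbourhoods of the strategy sets.

**5. A note on generic uniqueness.** Let $\mathscr Q$ be the set of bounded continuous quasi-concave-convex functions on $X\times Y$, with the supremum metric. Let $\mathscr Q_u$ be the subset of uniformly continuous ones. Both spaces are complete, and each of their members has a saddle point.

THEOREM 3.

(i) *The functions with exactly one saddle point contain a dense $G_\delta$ subset of $\mathscr Q_u$. The same holds for $\mathscr Q$ if $X$ and $Y$ are compact.*

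(ii) *If $X=Y=E$ or $X=Y=Z$, then $\mathscr Q$ contains a nonempty open set whose members all have an infinite-dimensional set of saddle points.*

*Proof.* Part (ii) is Theorem 1 with $c_k=1$.

For (i), the functions $p$ constructed in Theorem 2(ii) are dense in $\mathscr Q_u$. Normalize one of them as in that proof. Let $|q-p|\le\tau<\varepsilon/2$, and let $(x,y)$ be a saddle point of $q$. Then $q(0,y)\le q(x,0)$, and (11) gives

$$\varepsilon\alpha(x)+\varepsilon\beta(y)\le2\tau,\qquad\text{hence}\qquad\|x\|+\|y\|\le2\tau/L.$$

So, for each $n$, the functions whose solution set has diameter less than $1/n$ contain a dense open subset of $\mathscr Q_u$. Baire's theorem gives the first assertion. For compact $X$ and $Y$ we have $\mathscr Q=\mathscr Q_u$. ∎

Thus, if $X=Y$ is an ellipsoid with bounded positive semi-axes and $\liminf\lambda_i=0$, uniqueness is generic in $\mathscr Q$ if and only if the ellipsoid is compact. We have not decided the case $\liminf\lambda_i>0$, which is equivalent to that of the unit ball.
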